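# The Price of Non-Oblivious Stationarity in Zeroth-Order DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximation guarantee for a continuous DR-submodular function $f$ can be certified by a stationary point of a non-oblivious objective $F$, which is an integral of values of $f$. State-aware direct search reaches an $\varepsilon$-stationary point of $F$ in dimension $r$ with $O(r\varepsilon^{-3})$ exact values. This is a factor $1/\varepsilon$ more than is needed to make $f$ itself stationary. We determine how much of that factor is unavoidable. Deterministic algorithms must pay essentially all of it: for every $\eta>0$, they need $r\varepsilon^{-3+\eta}$ values. For randomized algorithms, $O(r\varepsilon^{-7/3})$ values suffice and $r\varepsilon^{-7/3+\eta}$ are necessary. Under a stochastic oracle with common random numbers, we show that the known $O(r^2\varepsilon^{-4})$ bound is optimal in the same sense. The results cover the three objectives associated with the factors $1-e^{-1}$, $(1-h)/4$, and $e^{-1}$. The lower bounds hold for monotone DR-submodular functions on a bounded down-closed polytope, already in dimension $O(\log(1/\varepsilon))$.

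## 1 Introduction

A stationary point of a DR-submodular function may be far from optimal. Non-oblivious search addresses this by replacing $f$ with an auxiliary function $F$ whose stationary points have better guarantees (Filmus & Ward, 2014; Zhang et al., 2022; 2024; Lu et al., 2026). In the continuous setting, $F(x)$ integrates $f$ along a path determined by $x$. An algorithm with a value oracle for $f$ must therefore solve an integration problem inside a nonconvex optimization problem.

Anonymous (2027) makes this cost explicit. That paper's state-aware direct search (SDS) takes $O(\varepsilon^{-2})$ expected iterations to reach an $\varepsilon$-stationary point of $F$. Its quadrature uses about $1/\varepsilon$ nodes at the critical radius, giving $O(r\varepsilon^{-3})$ exact values in total. With stochastic values, the bound is $O(r^2\varepsilon^{-4})$. By comparison, finite-difference ascent makes $f$ stationary with $O(r\varepsilon^{-2})$ exact values. We ask: *how many more values of $f$ does it take to make its non-oblivious objective stationary?*

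Existing lower bounds do not settle this. The chains of Carmon et al. (2020) and Arjevani et al. (2023) concern gradient oracles. The $\varepsilon^{-2}$ bound has recently been established in fixed dimension on unbounded domains (arXiv:2612.39689; arXiv:2612.42959). For value oracles, Xia & Yuan (2026) show that the costs of dimension and accuracy multiply, and Zhang et al. (2026) study stochastic values on a ball. In these works the oracle evaluates, possibly with noise, the function to be made stationary. The closest result in spirit is the $\Omega(\sqrt N\varepsilon^{-2})$ bound of Peng et al. (2026) for sums of $N$ individually smooth functions. Our components cannot be chosen separately. They must be slices of one smooth DR-submodular function, and the whole chain must fit in a bounded polytope.

**Table 1:** Values of $f$ needed to reach $\varepsilon$-stationarity.

| Target | Oracle | Algorithms | Earlier upper bound | Our upper bound | Our lower bound |
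|---|---|---|---|---|---|
| $F$ | Exact | Deterministic | $O(r\varepsilon^{-3})$ | $O(r\varepsilon^{-3})$ | $r\varepsilon^{-3+\eta}$ |
| $F$ | Exact | Randomized | $O(r\varepsilon^{-3})$ | $O(r\varepsilon^{-7/3})$ | $r\varepsilon^{-7/3+\eta}$ |
| $F$ | Stochastic | Randomized | $O(r^2\varepsilon^{-4})$ | $O(r^2\varepsilon^{-4})$ | $r^2\varepsilon^{-4+\eta}$ |
| $f$ | Exact | Either | $O(r\varepsilon^{-2})$ | – | $r\varepsilon^{-2+\eta}$ |

Here $\eta>0$ is any fixed constant. The earlier bounds for $F$ are those of SDS. Their constants depend on cosine measures and Hoffman constants of the polytope, while ours do not.

**Contribution.**

- We reduce the exact-value cost from $O(r\varepsilon^{-3})$ to $O(r\varepsilon^{-7/3})$ for all three objectives, by combining stratified sampling with recursive variance reduction.
- We prove that the exponent $7/3$ is optimal, and that the optimal deterministic exponent is $3$. Passing from $f$ to $F$ thus costs a factor of about $\varepsilon^{-1/3}$ with randomization and $\varepsilon^{-1}$ without it.
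- The same construction shows that both exponents in the stochastic bound $O(r^2\varepsilon^{-4})$ are optimal.

The lower bounds concern stationarity, which is the quantity analyzed for SDS. They do not apply to methods that attain the approximation factors without making $F$ stationary, and such methods can be cheaper.

**Organization.** Section 2 fixes the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. Complete proofs are in Appendices A–D.

## 2 Preliminary

**Problem setting.** We use the setting of Anonymous (2027). The polytope $\mathcal P\subseteq[0,1]^n$ is known, and $R=\max_{x\in\mathcal P}\|x\|$. The columns of $W\in\mathbb R^{n\times r}$ form an orthonormal basis of the null space of its equality constraints. The function $f$ is nonnegative and DR-submodular on $[0,1]^n$, meaning that $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. It is $L$-Lipschitz and $L_1$-smooth on a query domain $\mathcal U$ containing a neighborhood of the cube.

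**Value oracle models.** The exact oracle returns $f(x)$. The stochastic oracle returns $\widehat f(x,\xi)=f(x)+\bar f(x,\xi)$, where the error has mean zero and
$$
\mathbb E_\xi|\bar f(x,\xi)-\bar f(y,\xi)|^2\le D_2\|x-y\|^2. \tag{1}
$$
The algorithm may request a fresh realization $\xi$ or reuse any earlier one, but it sees only the returned values. It holds an iterate in $\mathcal P$, which it may change after every query. Computation is free.

**Non-oblivious objectives.** The three objectives have the common form
$$
F(x)=\int_0^1\phi_z(x)\,dz,\qquad 
\phi_z(x)=\frac{\nu(z)}z\Big[f\big(\underline x+\Gamma(z(x-\underline x))\big)-f(\underline x)\Big], \tag{2}
$$
where $\Gamma$ acts coordinatewise.

| Regime | $\nu(z)$ | $\Gamma(t)$ | $\underline x$ | Factor |
|---|---|---|---|---|
| Monotone, general | $e^{z-1}$ | $t$ | $0$ | $1-e^{-1}$ |
| Nonmonotone, general | $\frac1{4(1-z/2)^3}$ | $t/2$ | $\arg\min_{\mathcal P}\lVert x\rVert_\infty$ | $(1-h)/4$ |
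| Nonmonotone, down-closed | $\frac{e^{z-1}}{1-e^{-1}}$ | $1-e^{-t}$ | $0$ | $e^{-1}$ |

Here $h=\|\underline x\|_\infty$, and "nonmonotone" means that monotonicity is not assumed.

**Stationarity.** A point $x\in\mathcal P$ is *$\varepsilon$-stationary* if
$$
\pi(x):=\max\{\langle\nabla F(x),y-x\rangle: y\in\mathcal P,\ \|y-x\|\le1\}\le\varepsilon .
$$
Such a point yields the listed factor with additive error $\varepsilon\max\{1,\operatorname{diam}\mathcal P\}$ (Anonymous, 2027, Theorem A.3).

## 3 Stratified Search and Value-Oracle Upper Bounds

### 3.1 Why Stratification?

Differentiating (2) gives
$$
\nabla\phi_z(x)=\nu(z)\operatorname{Diag}\big(\Gamma'(z(x-\underline x))\big)\,\nabla f\big(\underline x+\Gamma(z(x-\underline x))\big).
$$
Each factor is bounded and Lipschitz in $(x,z)$. Hence there is a constant $\Lambda$, depending only on $L,L_1,R$, such that near $\mathcal P$,
$$
\|\nabla\phi_z(x)\|\le\Lambda,\qquad 
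\|\nabla\phi_z(x)-\nabla\phi_{z'}(x')\|\le\Lambda(\|x-x'\|+|z-z'|). \tag{3}
$$
Centered differences of radius $\tau$ along the columns of $W$ use $2r$ values. They give an estimate $\widehat g_z(x)$ of $W^\top\nabla\phi_z(x)$ with error at most $\Lambda\tau\sqrt r/2$.

Regularity in $x$ lets us update an old gradient estimate cheaply, as in SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Applying these methods to a quadrature rule with $1/\varepsilon$ nodes would cost $O(r\varepsilon^{-5/2})$ values. Regularity in $z$ gives a further saving. One random node in each of $m$ equal intervals has root-mean-square error $O(m^{-3/2})$ (Haber, 1966), so a fresh estimate needs only $O(\varepsilon^{-2/3})$ nodes.

### 3.2 Algorithm and Complexity

**Algorithm 1** Stratified non-oblivious ascent

> **Input:** $x_0\in\mathcal P$ and $\varepsilon\in(0,1)$. Set $\sigma=\varepsilon/40$, $q=\lceil(\Lambda/\sigma)^{1/3}\rceil$, and $T=\lceil8\Lambda^2R/\sigma^2\rceil$. Choose $\tau$ so that each $\widehat g_z$ has error at most $\sigma/(2q)$.
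>
> **For** $k=0,\dots,T-1$:
>
> 1. If $q$ divides $k$, draw independent $Z_i$ uniformly from $((i-1)/q^2,i/q^2]$ and set $v_k=q^{-2}\sum_{i=1}^{q^2}\widehat g_{Z_i}(x_k)$.
> 2. Otherwise, draw independent $Z_i$ uniformly from $(0,1]$ and set $v_k=v_{k-1}+\frac1{2q}\sum_{i=1}^{2q}[\widehat g_{Z_i}(x_k)-\widehat g_{Z_i}(x_{k-1})]$.
> 3. Set $x_{k+1}=\operatorname{Proj}_{\mathcal P}(x_k+Wv_k/(2\Lambda))$.
>
> **Output:** a uniformly random one of $x_1,\dots,x_T$.

**Theorem 3.1 (Upper bounds).** *For each objective in (2), the following hold with constants depending only on $L,L_1,R$, and $D_2$.*

1. *Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $0.9$, using $O(r\varepsilon^{-7/3})$ exact values.*
2. *A deterministic variant returns such a point using $O(r\varepsilon^{-3})$ exact values.*
3. *A stochastic variant succeeds with probability at least $0.9$, using $O(r^2\varepsilon^{-4})$ stochastic values.*

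Repeating runs gives the same bounds on the expected cost before the first $\varepsilon$-stationary iterate, which is the criterion used for SDS. The proof is in Appendix A.

## 4 Constructions and Value-Oracle Lower Bounds

The hard objective forces an algorithm to learn many hidden vectors in order. It has three ingredients.

**A long chain in a bounded domain.** Each vector is discovered in a region of width $\delta$, and discovering it raises $F$ by about $\varepsilon\delta$. We want $1/(\varepsilon\delta)$ such steps. A conventional chain of orthogonal steps leaves the unit ball after $\delta^{-2}$ of them, which is too soon when $\delta\gg\varepsilon$. We instead reuse a constant number of coordinate blocks. Nested functions, which we call *locks*, prevent skipping ahead.

**Hiding a vector in the integral.** We divide the range of $z$ into $N=1/\delta$ intervals. Each interval carries its own vector, and the hidden vector is their weighted average. One value reveals at most two linear measurements, so learning the average takes about $rN$ values. Against a deterministic algorithm, an adversary can take $\delta$ close to $\varepsilon$. Against a randomized algorithm, we make the individual vectors $\sqrt N$ times larger than their average. This adapts the hiding idea of Peng et al. (2026) to exact values. Smoothness then requires $\varepsilon\sqrt N\lesssim\delta$, which gives $\delta\approx\varepsilon^{2/3}$. In both cases the total cost is about $r/(\varepsilon\delta^2)$.

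**DR-submodularity.** Only constantly many hidden vectors matter near any point. The Hessian is therefore dominated entrywise by one known matrix of small operator norm. Subtracting the corresponding quadratic makes the function DR-submodular and reveals nothing about the hidden vectors.

**Theorem 4.1 (Lower bounds).** *For every $\eta>0$ there is $C_\eta$ with the following property. Suppose*
$$
0<\varepsilon\le1/C_\eta,\qquad C_\eta\log(1/\varepsilon)\le r\le\exp(\varepsilon^{-1/C_\eta}).
$$
*There is a down-closed polytope $\mathcal P\subseteq[0,1]^r$ with $R\le1$ such that, for each objective in (2), every algorithm has an instance on which, with probability at least $0.9$, no iterate is $\varepsilon$-stationary during the first*

1. *$r\varepsilon^{-7/3+\eta}$ queries, for randomized algorithms with exact values;*
2. *$r\varepsilon^{-3+\eta}$ queries, for deterministic algorithms with exact values;*
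3. *$r^2\varepsilon^{-4+\eta}$ queries, for randomized algorithms with stochastic values.*

*The instance is monotone and DR-submodular, with $f(0)=0$, $L=L_1=1$, and $\mathcal U=\mathbb R^r$. In case 3, $D_2=1$.*

The polytope is a product of triangles and intervals, so the hardness does not come from degenerate constraints. Exact SDS with full polling is deterministic, and hence no deterministic refinement of it can improve the exponent $3$. The proof is in Appendices B–D.

## 5 Conclusion

The optimal exponent of $1/\varepsilon$ for non-oblivious stationarity is $7/3$ for randomized algorithms with exact values, $3$ for deterministic ones, and $4$ with stochastic values. The corresponding dimension factors are $r$, $r$, and $r^2$. We leave open whether the loss $\eta$ can be removed, and what the exponents are in fixed dimension.

## A Proof of the Upper Bounds

Write $d_k=x_{k+1}-x_k$ and $e_k=v_k-W^\top\nabla F(x_k)$. The projection satisfies
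$$
\langle Wv_k-2\Lambda d_k,\,y-x_{k+1}\rangle\le0\qquad(y\in\mathcal P).
$$
Since $F$ is $\Lambda$-smooth, this implies
$$
F(x_{k+1})-F(x_k)\ge\Lambda\|d_k\|^2-\frac{\|e_k\|^2}{2\Lambda},\qquad 
\pi(x_{k+1})\le\|e_k\|+3\Lambda\|d_k\|. \tag{4}
$$
Let $X=\Lambda^2\sum_{k<T}\mathbb E\|d_k\|^2$ and $Y=\sum_{k<T}\mathbb E\|e_k\|^2$. Each estimator below satisfies
$$
Y\le4T\sigma^2+X. \tag{5}
$$
The values of $F$ on $\mathcal P$ differ by at most $2\Lambda R$. Summing (4) gives $X\le2\Lambda^2R+Y/2$, so $X\le4\Lambda^2R+4T\sigma^2\le4.5\,T\sigma^2$. Consequently,
$$
\frac1T\sum_{k<T}\mathbb E\,\pi(x_{k+1})^2\le\frac{2Y+18X}T\le100\sigma^2=\frac{\varepsilon^2}{16}.
$$
Markov's inequality gives the stated success probability.

**Exact values, randomized.** Define $\bar v_k$ using the same iterates and nodes as $v_k$, but with exact gradients of $\phi_z$. Then $\|v_k-\bar v_k\|\le\sigma$. At a refresh, $\bar v_k$ is unbiased and averages $q^2$ independent terms, each of variance at most $\Lambda^2/q^4$. Its mean-square error is at most $\Lambda^2/q^6\le\sigma^2$.

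Between refreshes, the error of $\bar v_k$ is a martingale. Its increment at step $k$ has conditional second moment at most $\Lambda^2\|d_{k-1}\|^2/(2q)$, and affects at most $q$ estimates. The mean-square errors of the $\bar v_k$ therefore sum to at most $T\sigma^2+X/2$, which proves (5). The cost is $O(r(Tq+q^2))=O(r\varepsilon^{-7/3})$.

**Exact values, deterministic.** Use the midpoint rule with $\lceil\Lambda/\sigma\rceil$ nodes at every iteration. Then $\|e_k\|\le2\sigma$. Return $x_{k+1}$ for an index minimizing $\|d_k\|$. By (4) and the bound on $X$, this point has $\pi\le9\sigma$. The cost is $O(rT/\sigma)$.

**Stochastic values.** For each column of $W$, take a centered difference of $\phi_Z$, with $Z$ uniform and one realization $\xi$ shared by the two queries. The query points are $O(Z\tau)$ apart. By (1), the difference quotient has second moment $O(L^2+D_2)$. Averaging $O(r\sigma^{-2})$ copies per column gives $\mathbb E\|e_k\|^2\le4\sigma^2$. The cost is $O(r^2T\sigma^{-2})$. □

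## B Locks

Appendices B–D use their own notation. Fix a positive multiple $K$ of $3$. The letter $C$ denotes constants depending only on $K$, and $s$ is an integer that is sufficiently large in terms of $K$. For $k\in\{3,K\}$, put
$$
\alpha=s^{-K},\quad b=s^{K/k},\quad \delta_i=\alpha b^i\ \ (1\le i\le k),\quad \delta_0=\delta_1,\quad \delta_{k+1}=1/\alpha .
$$
Let $B_i=\delta_{i+1}/\delta_i$ and $J_\ell=B_1\cdots B_\ell$, with $J_0=1$. These are integers. Moreover,
$$
\alpha\delta_{i+1}\le\delta_i^2\quad(0\le i\le k),\qquad J:=J_k=\frac1{\alpha\delta_1}. \tag{6}
$$

Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$
\chi(t)=\vartheta(t+1)-\vartheta(t),\qquad \psi(t)=\vartheta(3t+4)\vartheta(1-3t).
$$
The integer translates of $\chi$ form a partition of unity. The function $\psi$ equals $1$ on $[-1,0]$ and vanishes outside $(-4/3,1/3)$.

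### B.1 Definition and regularity

A lock is a function of scalar variables called *signals* and *clocks*. Each variable has a level, and each signal is assigned to a *register* of that level. Signals range over $[-30,30]$. A level-$i$ clock ranges over $[-500B_i,500B_i]$.

The level-$0$ lock is $S_0=y$, with one signal and one register.

For $1\le\ell\le k$, let $B=B_\ell$ and $M=5B+1$. Take copies $S^1,\dots,S^M$ of $S_{\ell-1}$ with distinct signals. Copies of the same parity share their clocks and registers. Add a level-$\ell$ clock $t$ and level-$\ell$ signals $y_1,\dots,y_M$. Assign $y_m$ to one of three new registers according to $m\bmod3$. With the convention $y_m=3$ for $m\le0$, define
$$
Z=\sum_{m\le M}\chi(t-m)\vartheta(y_m-2),\qquad A(t)=\int_0^t\big(2-2\vartheta(t'-5B)\big)\,dt',
$$
$$
V_m=\vartheta(y_{m-1}-1)\big[S^m+800+\vartheta(S^m-1)(y_m+30)\big]+\vartheta(y_m-1)(y_{m-1}+30),
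$$
$$
S_\ell=\frac1{2B}\Big[-t+A(t)Z+\kappa\sum_{m=1}^M\psi(t-m)V_m\Big]. \tag{7}
$$
The absolute constant $\kappa\in(0,1)$ is chosen so that the last term in the bracket and its $t$-derivative have absolute value at most $1/2$. Inductively, $|S_\ell|\le800$ and $0\le V_m\le1720$, so one choice works at all levels. The numbers of clocks and registers depend only on $\ell$.

Informally, a large $y_{m-1}$ activates copy $m$, and opening that copy raises $y_m$. The clock is pushed forward when both signals are large and backward when both are small.

**Lemma B.1 (Regularity).** *The function $S_\ell$ is nondecreasing in every signal. Near each point, it depends on at most one signal per register. Any partial derivative of order one or two involving a level-$i$ variable has absolute value at most $C\delta_{i+1}/\delta_{\ell+1}$.*

*Proof.* We use induction, the case $\ell=0$ being immediate. Each $V_m$ is nondecreasing in $y_{m-1}$, $y_m$, and $S^m$. Also, $A(t)\ge0$ wherever $Z$ depends on a signal. This proves monotonicity.

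If $m$ is an integer nearest to $t$, only copies $m,m+1$ and signals $y_{m-1},y_m,y_{m+1}$ matter locally. These use distinct registers.

Since $|A|\le CB$, derivatives involving only level-$\ell$ variables are bounded by $C$. Lower-level variables enter only through the $V_m$. The chain rule therefore multiplies their inductive bound by $C/B=C\delta_\ell/\delta_{\ell+1}$. □

### B.2 Stalled points have high value

Call a point *$\gamma$-stalled* for a lock $S$ if, at every level $i$:

- each signal with $y\le3$ satisfies $\partial_yS\le\gamma\delta_i$;
- each clock satisfies $\partial_tS\le\gamma\delta_i$ if $t\le7B_i$, and $\partial_tS\ge-\gamma\delta_i$ if $t\ge-7B_i$.

**Lemma B.2.** *Let $\gamma_\ell=(\kappa/2)^\ell/(2\delta_{\ell+1})$. At every $\gamma_\ell$-stalled point, $S_\ell\ge2$.*

*Proof.* For $\ell=0$, the derivative is $1>\gamma_0\delta_0$, so $y>3$.

Let $\ell\ge1$, and note that $\gamma_\ell\delta_\ell\le\kappa/(4B)$. If $t\le0$, then $Z=1$ and $\partial_tZ=0$, so $\partial_tS_\ell\ge1/(4B)$. If $t\ge M$, then $A'=0$ and $\partial_tZ\le0$, so $\partial_tS_\ell\le-1/(4B)$. Both cases are excluded. Hence $t\in[m-1,m]$ for some $1\le m\le M$.

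If $y_{m-1}$ and $y_m$ are both at most $2$, then $Z=\partial_tZ=0$, and again $\partial_tS_\ell\le-1/(4B)$. So one of them exceeds $2$. We now have two implications.

- If $y_m>2$, then $y_{m-1}\ge3$. For $m=1$ this is the convention. For $m>1$ it follows from $\partial_{y_{m-1}}S_\ell\ge\kappa/(2B)$.
- If $y_{m-1}>2$, then $y_m>3$. Indeed, the derivatives of $S_\ell$ in the variables of copy $m$ are those of $S^m$ times a common factor of at least $\kappa/(2B)$. The other copies of that parity are inactive. Thus $S^m$ is $\gamma_{\ell-1}$-stalled, so $S^m\ge2$ and $\partial_{y_m}S_\ell\ge\kappa/(2B)$.

Both signals are therefore at least $3$, giving $Z=1$ and $\partial_tZ=0$. If $t\le5B$, we would have $\partial_tS_\ell\ge1/(4B)$. Hence $t>5B$, and $2BS_\ell\ge-M+10B\ge4B$. □

### B.3 Locks open in order

We define a *rank* in $\{1,\dots,J_\ell\}$ for each signal. For each rank $j$, we also define a distinguished level-$0$ signal $y_{(j)}$, called its *key*, and a coefficient $G_j$.

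At level $0$, the single signal is the key of rank $1$, and $G_1=1$. At level $\ell$, the signal $y_m$ has rank $\min\{mJ_{\ell-1},J_\ell\}$. A signal of rank $j'$ in copy $m$ receives rank $\min\{(m-1)J_{\ell-1}+j',J_\ell\}$. For $j=(m-1)J_{\ell-1}+j'$ with $1\le m\le B$ and $1\le j'\le J_{\ell-1}$, the key $y_{(j)}$ is key $j'$ of copy $m$. Its coefficient is
$$
G_j=\frac\kappa{2B}\,\psi(t-m)\,\vartheta(y_{m-1}-1)\,G^m_{j'},
$$
where $G^m_{j'}$ is the coefficient in that copy.

Thus $G_j$ depends on at most $2\ell$ variables, each a clock or a signal of rank below $j$. Its value and its first two derivatives are bounded by $C/J_\ell$. Near each point, all but at most $2^\ell$ of the $G_j$ vanish.

**Lemma B.3.** *For $1\le j\le J_\ell$, there is a function $S^{<j}$ of the clocks and the signals of rank below $j$ with the following property. If every signal of rank at least $j$ is at most $1$, then*
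$$
S_\ell\le1,\qquad S_\ell=S^{<j}+G_j\,y_{(j)},\qquad G_i=0\quad(i>j).
$$

*Proof.* The case $\ell=0$ is immediate. Otherwise write $j=(m-1)J_{\ell-1}+j'$ as above. The hypothesis gives $y_i\le1$ for $i\ge m$, and it lets us apply induction to copy $m$ with rank $j'$. In particular, $S^m\le1$. Therefore
$$
V_i=0\quad(i>m),\qquad V_m=\vartheta(y_{m-1}-1)(S^m+800).
$$
The remaining terms of (7) involve only ranks below $j$. Substituting the inductive formula for $S^m$ proves the second assertion.

For $i>j$, the coefficient $G_i$ vanishes by induction if its key lies in copy $m$. If its key lies in a copy $m'>m$, it vanishes because $\vartheta(y_{m'-1}-1)=0$.

Finally, $Z=0$ for $t\ge B$, while $-t+A(t)Z\le B$ for $t\le B$. Hence $S_\ell\le1$. □

## C The Hard Objectives

Let $p$ be the odd function with $p'(t)=1-\vartheta(|t|-2)$. It is the identity on $[-2,2]$, nondecreasing, concave on $[0,\infty)$, and bounded by $3$ in absolute value. It acts on vectors coordinatewise.

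### C.1 Realizing a lock on a box

We express the variables of $S=S_k$ through coordinates $u_c$, each with a weight $\mu_c$.

Each register receives a block of $d$ coordinates of weight $1/d$. Each signal $y$ has a hidden vector $a_y\in\mathbb R^d$. In this appendix we assume
$$
0.7d\le\|a_y\|_1\le d,\qquad \|a_y\|_\infty\le s. \tag{8}
$$
Each clock below level $k$ receives one coordinate of weight $1$. For a level-$i$ signal with block $u_{\rm reg}$, and a level-$i$ clock with coordinate $u_c$, substitute
$$
y=\frac{10}d\big\langle a_y,p(u_{\rm reg}/\delta_i)\big\rangle,\qquad t=7B_i\,p(u_c/\delta_{i+1}).
$$
Let $\delta(c)\le1$ be the denominator used for coordinate $c$. Summing over these coordinates, define the penalty
$$
U(u)=\alpha\sum_c\mu_c\int_0^{|u_c|}\vartheta\big(t/\delta(c)-1\big)\,dt .
$$

The top clock must travel a distance of order $1/\alpha$. We wind it into a bounded set using a variant of Nesterov's Chebyshev–Rosenbrock chain (see Jarre, 2013). Add $u_0\in\mathbb R$ and $w_1,\dots,w_K\in\mathbb C$, with each real coordinate of weight $1$. Put
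$$
w_0=e^{\mathrm iu_0},\quad \Psi(w)=\vartheta(4|w|-1)(w/|w|)^s,\quad \rho_j=w_j-\Psi(w_{j-1}),\quad E=\sum_{j=1}^K|\rho_j|^2,
$$
where $\Psi(0)=0$. On $\{E<1/4\}$, define $\varphi_0=u_0$ and
$$
\theta_j=\operatorname{Arg}(w_je^{-\mathrm is\varphi_{j-1}}),\qquad \varphi_j=s\varphi_{j-1}+\theta_j .
$$
Here $|\theta_j|\le\pi/6$. The top clock is $t=\varphi_K$. Locally it is a branch of $\arg w_K$, so its first two derivatives are bounded by an absolute constant. Also,
$$
|t-B_ku_0|\le2B_k/s. \tag{9}
$$
Set $\Theta=\vartheta(2-16E)$ and
$$
H(u)=-E-U+\Theta\cdot(S+800).
$$
Products containing $\Theta$ are zero when $E\ge1/8$. All substitutions lie in the domain of the lock when $\|u\|_\infty\le480$. The total weight $\mu=\sum_c\mu_c$ lies in $[1,C]$.

Call a function *$M$-flat* if its value, first partials, and second partials are bounded in absolute value by
$$
M,\qquad M\mu_c,\qquad M(\mu_c\mu_{c'}+\mu_c\mathbf 1_{c=c'}),
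$$
respectively. For $\|u\|_\infty\le10$, let
$$
\operatorname{gap}(u)=\max_{\|u'\|_\infty\le10}\langle\nabla H(u),u'-u\rangle .
$$

**Lemma C.1.** *The function $H$ is $Cs^2$-flat on $\{\|u\|_\infty\le480\}$. If $\operatorname{gap}(u)\le\gamma:=\alpha/s^2$, then $E\le1/16$ and $S\ge2$.*

*Proof.* A substituted level-$i$ variable has first partials at most $Cs\mu_c/\delta_i$. Its Hessian is diagonal, with entries at most $Cs\mu_c/\delta_i^2$. The only exception is the top clock, whose bounded derivatives involve coordinates of weight $1$.

By Lemma B.1 and (6), a first or second derivative of $S$ is at most $C\delta_i^2$, where $i$ is the lowest level involved. Only $C$ variables matter locally. The chain rule shows that $S$ is $Cs^2$-flat. The first and second derivatives of $E$ and $\Theta$ are at most $Cs$ and $Cs^2$, and $U$ is $C$-flat. This proves the first claim.

For the second claim, we show that the point is $3\gamma$-stalled.

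*The case $E\ge1/8$.* Here $\nabla_wH=-\nabla_wE$. If $\rho_j\ne0$, moving $w_j$ by $-\rho_j/|\rho_j|$ stays in the box, because $|\Psi|\le1$. Hence $2|\rho_j|\le\gamma+Cs|\rho_{j+1}|$, with $\rho_{K+1}=0$. Backward induction gives $|\rho_j|\le Cs^{K-1}\gamma=Cs^{-3}$, a contradiction.

*The top clock.* We now have $E<1/8$, so $1/2<|w_j|<2$ and every unit move of $w_j$ is feasible. Put
$$
\Lambda'=1+16\vartheta'(2-16E)(S+800)\ge1,\qquad g_j=2\Lambda'|w_j|\sin\theta_j .
$$
In polar coordinates,
$$
\partial_{\varphi_0}H=sg_1,\qquad \partial_{\varphi_j}H=-g_j+sg_{j+1}\ \ (1\le j<K),\qquad \partial_{\varphi_K}H=-g_K+\Theta\,\partial_tS .
$$
For $j\ge1$, these derivatives have absolute value at most $2\gamma$.

If $u_0\le9$, increasing $u_0$ by one is feasible. Thus $sg_1\le\gamma$, and forward induction gives $g_j\le\gamma$ for all $j$. If $u_0>9$, then $t>8B_k$ by (9), so $\partial_tS<0$. Thus $g_K\le2\gamma$, and backward induction gives $g_j\le4s^{K-1}\gamma$. Symmetrically, $g_j\ge-\gamma$ if $u_0\ge-9$, and $g_j\ge-4s^{K-1}\gamma$ otherwise.

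In all cases, $|\sin\theta_j|\le|g_j|\le4s^{-3}$. The radial derivative is $-2\Lambda'(|w_j|-\cos\theta_j)$, so $\big||w_j|-\cos\theta_j\big|\le\gamma$. Since
$$
|\rho_j|^2=(|w_j|-\cos\theta_j)^2+\sin^2\theta_j,
$$
we obtain $E\le1/16$. Hence $\Theta=1$ and $|\partial_tS-g_K|\le2\gamma$.

If $t\le7B_k$, then $u_0\le9$, so $\partial_tS\le3\gamma$. Likewise, $t\ge-7B_k$ implies $\partial_tS\ge-3\gamma$. These are the required inequalities, since $\delta_k=1$.

*Lower clocks.* Suppose a level-$i$ clock has $t\le7B_i$ and $\partial_tS>0$. Then $u_c\le\delta(c)$, and increasing $u_c$ by one is feasible. If $u_c\ge-2\delta(c)$, then $\partial_cH\ge7\partial_tS/\delta_i$. Otherwise, the penalty gives $\partial_cH\ge\alpha>\gamma$, which is impossible. Thus $\partial_tS\le\gamma\delta_i$. The other inequality is symmetric.

*Signals.* Suppose a level-$i$ signal has $y\le3$ and $\partial_yS>0$. By Lemma B.1, no other signal of its register has a nonzero derivative. Write $a=a_y$, and let $I$ consist of the block coordinates with $a_c\ne0$ and $\operatorname{sign}(a_c)u_c\le\delta_i$. By (8),
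$$
3\ge y\ge7-\frac{40}d\sum_{c\in I}|a_c|,
$$
so $\sum_{c\in I}|a_c|\ge d/10$. The same two cases as for a clock give
$$
\operatorname{sign}(a_c)\,\partial_cH\ge\frac{|a_c|}d\min\Big\{\frac{10\,\partial_yS}{\delta_i},\frac\alpha s\Big\}\qquad(c\in I).
$$
Moving each of these coordinates by $\operatorname{sign}(a_c)$ is feasible. Therefore $\gamma\ge\min\{\partial_yS/\delta_i,\alpha/(10s)\}$, which forces $\partial_yS\le\gamma\delta_i$.

Since $3\gamma\le\gamma_k$ for large $s$, Lemma B.2 applies. □

### C.2 Spreading the keys over the integral

Fix one of the three weights $\nu$. Let $N=1/\delta_1$ and $\lambda(z)=\vartheta(4z-1)$. For $0\le i\le12N$, define
$$
I_\nu=\int_0^1\frac{\lambda(z)\nu(z)}z\,dz,\qquad 
\omega_i=\frac1{I_\nu}\int_0^1\chi(Nz-i)\frac{\lambda(z)\nu(z)}z\,dz .
$$
Then $I_\nu$ is a positive absolute constant, and at most $N$ of the weights are nonzero. In particular,
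$$
\sum_i\omega_i=1,\qquad 0\le\omega_i\le C/N,\qquad \|\omega\|^2\ge1/N. \tag{10}
$$
Write $a_j$ for the hidden vector of key $j$, and $p_j=p(u_{\rm reg}/\delta_1)$ for its clipped block. Suppose that
$$
a_j=\sum_i\omega_iv_{j,i},\qquad \|v_{j,i}\|_\infty\le bs. \tag{11}
$$
For $z\in[0,12]$, set $v_j(z)=\sum_i\chi(Nz-i)v_{j,i}$ and
$$
H_z(u)=H(u)+\Theta\sum_{j=1}^JG_j\,\frac{10}d\langle v_j(z)-a_j,p_j\rangle . \tag{12}
$$
The added terms integrate to zero:
$$
\int_0^1\frac{\lambda(z)\nu(z)}zH_z(u)\,dz=I_\nu H(u). \tag{13}
$$

Give $z$ weight $1$. Then $H_z(u)$ is jointly $Cs^3$-flat. To see this, note that only $C$ summands matter locally. Since $|G_j|\le C/J=C\delta_1^2/b$, each is bounded by $Cs\delta_1^2$. Differentiation in $z$ multiplies this bound by at most $C/\delta_1$. Differentiation in $u_c$ multiplies it by at most $Cs\mu_c/\delta_1$, with the factor $\mu_c$ counted only once for a repeated coordinate.

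### C.3 The DR-submodular function

For each coordinate $c$, introduce two variables $x_c^+,x_c^-$. Put
$$
\beta_c=10^{-3}\sqrt{\mu_c/\mu},\qquad \mathcal P=\{x\ge0:\ x_c^++x_c^-\le\beta_c\ \text{for all }c\}.
$$
This polytope is down-closed and has $R\le10^{-3}$. Thus $\underline x=0$ in all three regimes, and the norm constraint in $\pi$ is inactive.

For $h_c^\pm\in[-6,6]$, write
$$
h_c=h_c^++h_c^-,\qquad z=\frac1\mu\sum_c\mu_ch_c,\qquad u_c=\frac{10(h_c^+-h_c^-)}z,
$$
and define
$$
f_0(h)=\sum_c\mu_c\Big(100h_c-\frac{h_c^2}2\Big)-\frac{\mu z^2}2+s^{-4}\lambda(z)H_z(u). \tag{14}
$$
The last term is zero for $z\le1/4$. Elsewhere, $z\le12$ and $\|u\|_\infty\le480$. Finally, for $x\in\mathbb R^n$, let
$$
f(x)=s^{-1}f_0(h(x)),\qquad h_c^\pm(x)=\frac{\Gamma^{-1}\big(\beta_c\,p(x_c^\pm/\beta_c)\big)}{\beta_c}. \tag{15}
$$

**Lemma C.2.** *Under (8) and (11), $f$ is $1$-Lipschitz and $1$-smooth on $\mathbb R^n$. It is monotone and DR-submodular on $[0,1]^n$, and $f(0)=0$. For $x\in\mathcal P$, define $\bar u_c(x)=10(1-2x_c^-/\beta_c)$. If $\pi(x)\le\alpha s^{-8}$, then $E\le1/16$ and $S\ge2$ at $\bar u(x)$.*

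*Proof.* Let $\partial_c$ denote differentiation in either $h_c^+$ or $h_c^-$. For $z\ge1/4$ and any coordinate $e$,
$$
|\partial_cz|\le\mu_c,\qquad |\partial_cu_e|\le C(\mathbf 1_{c=e}+\mu_c),
$$
$$
|\partial_c\partial_{c'}u_e|\le C(\mathbf 1_{c=e}\mu_{c'}+\mathbf 1_{c'=e}\mu_c+\mu_c\mu_{c'}).
$$
The chain rule and $\mu\le C$ show that the last term of (14) is $(C/s)$-flat. The polynomial part has first partials $\mu_c(100-h_c-z)$ and second partials $-\mu_c\mathbf 1_{c=c'}-\mu_c\mu_{c'}/\mu$. For large $s$, therefore,
$$
75\mu_c\le\partial_cf_0\le125\mu_c,\qquad 
-C(\mu_c\mu_{c'}+\mu_c\mathbf 1_{c=c'})\le\partial_c\partial_{c'}f_0\le-\tfrac12\mu_c\mathbf 1_{c=c'}. \tag{16}
$$

In each regime, $0\le(\Gamma^{-1})''\le((\Gamma^{-1})')^2$. Since $125\beta_c<1/2$, composing with $\Gamma^{-1}(\cdot)/\beta_c$ keeps all second partials nonpositive. A further composition with the nondecreasing concave map $\beta_cp(\cdot/\beta_c)$ preserves both monotonicity and this sign condition on the nonnegative orthant.

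The first and second partials of $f$ are bounded by $Cs^{-1}\sqrt{\mu_c}$ and $Cs^{-1}(\sqrt{\mu_c\mu_{c'}}+\mathbf 1_{c=c'})$. Hence its gradient and Hessian have norm at most $C/s\le1$.

For $x\in\mathcal P$, now put $h_c^\pm=x_c^\pm/\beta_c$. The clipping in (15) is inactive at $\Gamma(zx)$, so
$$
sF(x)=F_0(h):=\int_0^1\frac{\nu(z)}zf_0(zh)\,dz .
$$
On the face where every $h_c=1$, equation (13) gives
$$
F_0(h)=\text{constant}+s^{-4}I_\nu H\big(10(h^+-h^-)\big). \tag{17}
$$

Obtain $\bar h$ on this face by raising each $h_c^+$ to $1-h_c^-$. By (16), $\partial_cF_0\ge\mu_c/C$. Testing stationarity against $\bar h$ therefore gives $\sum_c\mu_c(1-h_c)\le Cs\pi(x)$. The Hessian bound then yields
$$
\|\nabla F_0(\bar h)-\nabla F_0(h)\|_1\le Cs\pi(x).
$$
Since $\langle\nabla F_0(h),\bar h-h\rangle\ge0$, every feasible $h'$ satisfies
$$
\langle\nabla F_0(\bar h),h'-\bar h\rangle\le\langle\nabla F_0(h),h'-h\rangle+Cs\pi(x)\le Cs\pi(x).
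$$
By (17), $\operatorname{gap}(\bar u(x))\le Cs^5\pi(x)\le\alpha/s^2$. Lemma C.1 completes the proof. □

### C.4 The stochastic oracle

For stochastic values, take $v_{j,i}=a_j$ for every $i$. Let $\xi=(\xi_1,\dots,\xi_J)$ consist of independent standard Gaussian vectors in $\mathbb R^d$. Define $\widehat f(x,\xi)$ by replacing $v_j(z)$ in (12) with $a_j+(\sqrt d/\alpha)\xi_j$. The error is $\sum_j\langle\xi_j,\Phi_j(x)\rangle$, where
$$
\Phi_j(x)=\frac{10\lambda(z)\Theta G_j}{\alpha s^5}\cdot\frac{p_j}{\sqrt d}.
$$
The scalar factor is at most $C\delta_1s^{-5}$, and its gradient in $x$ has norm at most $Cs^{-4}$. The vector factor has norm at most $3$, and its Jacobian has operator norm at most $C/\delta_1$. Only $C$ of the $\Phi_j$ are locally nonzero. Thus $(\Phi_j)_j$ is $Cs^{-4}$-Lipschitz, and (1) holds with $D_2=1$.

## D Proof of the Lower Bounds

### D.1 Adaptive Gaussian measurements

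After a bounded number of adaptive linear measurements, a Gaussian vector remains conditionally Gaussian. Its conditional covariance is the same as if the realized measurements had been fixed in advance. This follows by conditioning one measurement at a time. We control the conditional mean by the method of mixtures (de la Peña et al., 2004).

**Lemma D.1.** *Suppose $a\sim\mathcal N(0,I_d)$ has conditional law $\mathcal N(m,I_d-V)$ given some observations, where always $0\preceq V\preceq I_d$ and $\operatorname{tr}V\le10^{-4}d$. If $w$ is determined by those observations and $\|w\|\le3\sqrt d$, then*
$$
\mathbb P\big(10\langle a,w\rangle/d>1\big)\le2e^{-d/C}.
$$

*Proof.* Computing $\mathbb Ee^{\langle\theta,a\rangle}$ by conditioning gives $\mathbb Ee^{\langle\theta,m\rangle-\theta^\top V\theta/2}=1$. Integrating over a standard Gaussian $\theta$ yields
$$
\mathbb E\Big[\det(I+V)^{-1/2}e^{m^\top(I+V)^{-1}m/2}\Big]=1 .
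$$
Since $\det(I+V)\le e^{\operatorname{tr}V}$ and $(I+V)^{-1}\succeq I/2$, we have $\mathbb Ee^{\|m\|^2/4}\le e^{d/20000}$. Thus $\|m\|>\sqrt d/60$ has probability at most $e^{d/20000-d/14400}$.

Outside this event, $10\langle a,w\rangle/d$ has conditional mean at most $1/2$ and variance at most $900/d$. It exceeds $1$ with probability at most $e^{-d/7200}$. □

### D.2 A simulated interaction

We simulate $J$ phases of $Q$ queries each. Signals that are not keys receive independent standard Gaussian vectors. The keys are generated below, using independent randomness for each key.

A query determines $u$ and $z$ through (15), without reference to hidden vectors. If $z\le1/4$ or $E\ge1/8$, its true answer contains no hidden data, and we return it. Otherwise, in phase $j$ we replace $H_z(u)$ by
$$
-E-U+\Theta\Big[S^{<j}+800+\frac{10}d\sum_{i<j}G_i\langle v_i(z)-a_i,p_i\rangle+\frac{10}dG_j\langle v_j(z),p_j\rangle\Big]. \tag{18}
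$$
For stochastic values, we also make the replacement of Appendix C.4. Expression (18) uses only data of rank below $j$ and the single measurement $\langle v_j(z),p_j\rangle$.

If every signal of rank at least $j$ is at most $1$, Lemma B.3 shows that (18) equals the true value. In particular, the term $G_jy_{(j)}$ cancels the term containing $a_j$ in (12).

Assign each iterate to the phase of the preceding query, and the initial iterate to phase $1$. At a query, evaluate signals at its vector $u$ when $z>1/4$. At an iterate $x$, evaluate them at $\bar u(x)$. Let $\mathcal G$ be the event that (8) and (11) hold and that, throughout each phase $j$, every signal of rank at least $j$ is at most $1$.

On $\mathcal G$, the simulation agrees with the true oracle. By Lemmas B.3 and C.2, every iterate then has $\pi>\alpha s^{-8}$.

For a signal that is not a key, its vector is independent of the simulated transcript through the phase equal to its rank. Each test of that signal therefore fails with probability at most $e^{-d/1800}$. We next obtain a bound $2e^{-d/C}$ for keys in each model.

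**Exact values, randomized.** Take $k=3$, so $b=\alpha^{-1/3}$ and $N=b^2$. Draw the $v_{j,i}$ independently from $\mathcal N(0,I_d/\|\omega\|^2)$. Their coordinates have standard deviation at most $b$, and $a_j\sim\mathcal N(0,I_d)$.

At each query of phase $j$, reveal $\langle v_{j,i},p_j\rangle$ for the at most two indices with $\chi(Nz-i)\ne0$. Let $\Pi_i$ project onto the span of the directions measured so far for index $i$. Condition also on the algorithm's coins and all data of lower rank. The conditional covariance of $a_j$ is $I-V$, where
$$
V=\sum_i\frac{\omega_i^2}{\|\omega\|^2}\Pi_i,\qquad \operatorname{tr}V\le CQ/N
$$
by (10). With $Q=\lfloor dN/C\rfloor$ for a sufficiently large $C$, Lemma D.1 applies at every time in the phase. Later keys are independent of the transcript. The total number of queries is
$$
JQ\ge d\,\alpha^{-7/3}/C. \tag{19}
$$

**Exact values, deterministic.** Take $k=K$, so $b=s$, and again let $Q=\lfloor dN/C\rfloor$. We use a resisting oracle in the sense of Nemirovski & Yudin (1983). During phase $j$, answer the measurement $\langle v_j(z),p_j\rangle$ with zero. At the end of the phase, define $\Pi_i$ as above, draw a fresh $\zeta_j\sim\mathcal N(0,I_d)$, and set
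$$
v_{j,i}=(I-\Pi_i)\zeta_j,\qquad a_j=M_j\zeta_j,\qquad M_j=I-\sum_i\omega_i\Pi_i .
$$
These vectors agree with all the zero answers. Moreover, $0\preceq M_j\preceq I$ and $\operatorname{tr}M_j\ge d-CQ/N\ge0.99d$.

Given the transcript through phase $j$, the vector $a_j$ is centered Gaussian with covariance at most $I$. Every test of key $j$, in this or an earlier phase, therefore fails with probability at most $e^{-d/1800}$. The conditional mean of $\|a_j\|_1$ lies between $\sqrt{2/\pi}\operatorname{tr}M_j$ and $\sqrt{2/\pi}\,d$, hence in $[0.78d,0.8d]$. The total number of queries is
$$
JQ\ge d\,\alpha^{-3}/(Cs^2). \tag{20}
$$

**Stochastic values.** Take $k=K$ and independent $a_j\sim\mathcal N(0,I_d)$. A query in phase $j$ using the $i$th noise realization measures
$$
\big\langle a_j+(\sqrt d/\alpha)\xi^{(i)}_j,\ p_j\big\rangle .
$$
Let $\Pi_i$ project onto the directions measured with that realization during the phase. Earlier phases reveal nothing about $\xi_j^{(i)}$, even if the realization was used before. The conditional covariance of $a_j$ is therefore
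$$
\Big(I+\frac{\alpha^2}d\sum_i\Pi_i\Big)^{-1}\succeq I-\frac{\alpha^2}d\sum_i\Pi_i .
$$
Lemma D.1 applies with $Q=\lfloor10^{-4}d^2\alpha^{-2}\rfloor$. Later keys are again independent of the transcript, and
$$
JQ\ge d^2\alpha^{-4}/(Cs). \tag{21}
$$

### D.3 Completion of the proof

*Proof of Theorem 4.1.* There are at most $CJ\le C\alpha^{-2}$ signals and at most $Cd^2\alpha^{-4}$ queries and iterates.

In every model, $\|a_y\|_1/d$ is conditionally a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector, with mean in $[0.78,0.8]$. Gaussian concentration handles the first condition in (8). Coordinatewise Gaussian tails handle the infinity-norm conditions in (8) and (11). A union bound gives
$$
\mathbb P(\mathcal G^c)\le Cd^2\alpha^{-6}e^{-d/C}+Cd\alpha^{-3}e^{-s^2/2}.
$$
This is at most $0.1$ when $C\log(1/\alpha)\le d\le e^s$ and $s$ is large.

In the randomized and stochastic cases, the hidden vectors are independent of the algorithm's coins and the oracle noise. Averaging gives one choice satisfying (8) and (11) for which $\mathcal G$ has probability at least $0.9$. In the deterministic case, any outcome in $\mathcal G$ fixes a function on which the algorithm reproduces the simulated transcript.

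Given $\varepsilon$, take $s=\lfloor\varepsilon^{-1/(K+8)}\rfloor$, so that $\varepsilon\le\alpha s^{-8}$. Choose $d$ as large as the dimension $r$ permits. Then $r/C\le d\le r$. Fill any remaining dimensions with unused coordinates constrained to $[0,10^{-3}/\sqrt r]$. For sufficiently large $C_\eta$, the hypotheses of the theorem imply all requirements on $s$ and $d$.

Up to constants, the bounds (19), (20), and (21) have exponents of $1/\varepsilon$ equal to
$$
\frac{7K/3}{K+8},\qquad \frac{3K-2}{K+8},\qquad \frac{4K-1}{K+8}.
$$
Choose $K$ so that these are within $\eta/2$ of $7/3$, $3$, and $4$. For small $\varepsilon$, the remaining factor $\varepsilon^{-\eta/2}$ absorbs the constants. □

**Remark D.2 (Stationarity of $f$).** For the last row of Table 1, take $\Gamma(t)=t$ and replace $\nu(z)\,dz$ by a unit mass at $z=1$. Then $F=f$, Appendix C applies with $\omega$ a coordinate vector, and the bound $\omega_i\le C/N$ is no longer needed. Run the randomized argument with $k=K$. Now $\operatorname{tr}V\le Q$, so we may take $Q=\lfloor10^{-4}d\rfloor$. This gives $JQ\ge d\alpha^{-2}/(Cs)$, and hence the bound $r\varepsilon^{-2+\eta}$.
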